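# Risk sharing with single-descent distortion risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Embrechts, Liu and Wang (2018) proved that the Range-Value-at-Risk (RVaR) family is closed under inf-convolution. We determine how far this result extends among distortion risk measures, for unconstrained sharing of bounded risks on an atomless probability space. Call a distortion function *single-descent* if its slope passes downwards through each level at most once. For any finite number of such agents, the inf-convolution is either identically $-\infty$, according to an explicit criterion, or a single-descent distortion risk measure given by a finite-dimensional formula. In the second case we construct an optimal allocation whenever independent randomization is available. Conversely, any other distortion risk measure has a finite inf-convolution with some mixture of the essential supremum and an Expected Shortfall that is not comonotonic additive. Thus, with $-\infty$ adjoined, the single-descent class is the largest class of distortion risk measures that contains the coherent ones and is closed under inf-convolution.

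## 1 Introduction

### 1.1 Risk sharing beyond the RVaR family

Suppose that $n$ agents with risk measures $\rho_1,\dots,\rho_n$ divide a loss $X$. The least total capital they can reach is the inf-convolution $\square_{i=1}^n\rho_i(X)$. The main theorem of Embrechts, Liu and Wang (2018, Theorem 2) states that

$$\mathop{\square}_{i=1}^n \mathrm{RVaR}_{\alpha_i,\beta_i}=\mathrm{RVaR}_{\sum_i\alpha_i,\ \bigvee_i\beta_i},\tag{1}$$

and gives an optimal allocation when $\sum_i\alpha_i+\bigvee_i\beta_i<1$. The group therefore acts as one agent of the same kind, although the problem is not convex.

Each RVaR is a distortion risk measure. For general distortions, the group need not act as a distortion agent at all. We identify the largest class, among those containing the coherent distortion risk measures, in which it does, and we solve the sharing problem in that class.

### 1.2 Contribution and structure of the paper

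Section 2 introduces the single-descent class. It contains all convex–concave–convex distortions, and also distortions with arbitrarily many inflection points.

Section 3 gives an aggregation inequality for this class under a condition that is necessary for finiteness (Theorem 1). Section 4 shows that the inequality is sharp for every bounded total risk and constructs optimal allocations using independent randomization (Theorem 2). The aggregate distortion is in general not the inf-convolution of the individual distortion functions, because optimal sharing can require gains and losses to be allocated within the same layer of the risk. An extension to integrable risks, under Lipschitz conditions at the endpoints, is also given there.

Section 5 proves that the class cannot be enlarged (Theorem 3). Section 6 discusses the scope of the results. The main proofs are in Section 7, and two auxiliary proofs are in the appendices.

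### 1.3 Related literature

For concave distortions, the inf-convolution corresponds to their pointwise minimum; see Jouini et al. (2008). Weber (2018) extended (1) to distortions that vanish on an initial interval and are concave afterwards. Wang and Wei (2020) combined a VaR with a general distortion risk measure, and Liu et al. (2022) combined a VaR with a tail risk measure. Embrechts et al. (2020) treated heterogeneous beliefs.

Three recent lines of work are closest to this paper.

- Ghossoub et al. (2024) solved the problem for convex distortions under sign constraints. Ghossoub et al. (2025) obtained the finiteness criterion for two agents, solved several cases with mixed risk attitudes, and showed that inf-convolving the distortion functions can give the wrong answer.
- Lauzier et al. (2023) solved the problem for inter-quantile differences and concave distortion riskmetrics. They asked how large the class of tractable non-convex functionals is.
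- Liu, Liu and Teng (2025) solved it for certain averages of quantiles over both tails, which have special inverse-S-shaped distortions.

Our proofs use several existing ideas. Removing each agent's tail event comes from Embrechts et al. (2018), and the use of a threshold comes from Rockafellar and Uryasev (2002). Layer-wise allocation appears in Jouini et al. (2008). Allocation by lottery appears in Lauzier et al. (2024) and Ghossoub et al. (2024).

## 2 Distortion risk measures, the single-descent class, and terminology

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless and let $n\ge2$. Random variables represent losses and are bounded unless stated otherwise. Write

$$S_X(x)=\mathbb P(X>x),\qquad \mathrm{VaR}_u(X)=\inf\{x:S_X(x)\le u\},\quad u\in[0,1).$$

Let $U_X$ be a uniform random variable with $X=\mathrm{VaR}_{U_X}(X)$; see Föllmer and Schied (2016, Lemma A.32). Small values of $U_X$ correspond to large losses, and $\{X>x\}=\{U_X<S_X(x)\}$.

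A *distortion function* is a non-decreasing, left-continuous $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. It defines

$$\rho_h(X)=\int_{[0,1)}\mathrm{VaR}_u(X)\,dh(u)=\int_0^\infty h(S_X(x))\,dx-\int_{-\infty}^0\bigl(1-h(S_X(x))\bigr)\,dx .$$

This functional is monotone, cash-invariant, positively homogeneous and comonotonic additive. It is coherent exactly when $h$ is concave. The distortion of $\mathrm{RVaR}_{\alpha,\beta}$ is $\min\{(t-\alpha)^+/\beta,1\}$, read as $1_{\{t>\alpha\}}$ if $\beta=0$. We write $\mathrm{ES}_\beta=\mathrm{RVaR}_{0,\beta}$, so $\mathrm{ES}_0$ is the essential supremum.

For $\mu\ge0$, put $g_\mu(t)=h(t)-\mu t$. An interval $[s,t]$ is a *rise* at level $\mu$ if $g_\mu(t)>g_\mu(s)$, and a *fall* if $g_\mu(t)<g_\mu(s)$. One interval *precedes* another if its right endpoint is at most the left endpoint of the other.

**Definition 1.** A distortion function is *single-descent* if at no level are there four intervals, each preceding the next, that form a rise, a fall, a rise and a fall. The set of such functions is denoted by $\mathcal D$.

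Let $O=O(h)$ be the set of levels $\mu>0$ at which some rise precedes some fall.

If $h$ is convex on $[0,a]$, concave on $[a,b]$ and convex on $[b,1]$, its slope has at most one decreasing stretch. Hence $h\in\mathcal D$ and $O$ is an interval, possibly empty. This covers RVaR and all concave, convex, S-shaped and inverse-S-shaped distortions.

Several decreasing stretches are allowed if they cover disjoint ranges of levels. For example, slopes proportional to $(2,1,4,3)$ on the four quarters of $[0,1]$ give a member of $\mathcal D$. Slopes proportional to $(3,1,4,2)$ do not.

The parameters $\alpha$ and $\beta$ will be replaced by three functions:

$$\begin{aligned}
\ell(\mu)&=\sup\{s\in[0,1]:g_\mu\text{ is non-increasing on }[0,s]\},\\
r(\mu)&=\sup\{s\in[0,1]:g_\mu\text{ is non-decreasing on }[1-s,1]\},\\
\varphi(\mu)&=\text{the positive variation of }g_\mu\text{ on }[0,1],\qquad \varphi(\infty)=0.
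\end{aligned}$$

The function $\ell$ is non-decreasing, while $r$ and $\varphi$ are non-increasing. Objects associated with $h_i$ carry the index $i$.

## 3 Quantile inequalities

For distortion functions $h_1,\dots,h_n$ and $t\in[0,1]$, define

$$H(t)=\min\Big\{h_j\Big(t-\sum_{i\ne j}s_i+\sum_{i\ne j}z_i\Big)+\sum_{i\ne j}\big(h_i(s_i)+h_i(1-z_i)-1\big)\Big\}.\tag{2}$$

The minimum is over $j\in\{1,\dots,n\}$ and $s_i,z_i\ge0$ with $\sum_{i\ne j}s_i\le t$ and $\sum_{i\ne j}z_i\le1-t$. It is attained because distortion functions are lower semicontinuous.

The expression in braces is the cost of a particular allocation of $1_E$, where $\mathbb P(E)=t$. Each agent $i\ne j$ pays one unit on a subset of $E$ of probability $s_i$, and receives one unit on a subset of $E^c$ of probability $z_i$. These subsets are disjoint, and agent $j$ takes the remainder.

The equalities $H(1)=1$ and $H(0)=0$ are equivalent to

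$$\sum_{i=1}^nh_i(s_i)\ge1\quad\text{and}\quad\sum_{i=1}^nh_i(1-s_i)\ge n-1\qquad\text{whenever }s_i\ge0,\ \sum_{i=1}^ns_i=1.\tag{C}$$

**Theorem 1.** *Let $h_1,\dots,h_n\in\mathcal D$ satisfy (C). Then $H$ is a distortion function, and for all $X_1,\dots,X_n\in L^\infty$,*

$$\rho_H\Big(\sum_{i=1}^nX_i\Big)\le\sum_{i=1}^n\rho_{h_i}(X_i).\tag{3}$$

## 4 Optimal allocations

### 4.1 Inf-convolution and the main result

Put

$$\mathop{\square}_{i=1}^n\rho_{h_i}(X)=\inf\Big\{\sum_i\rho_{h_i}(X_i):X_i\in L^\infty,\ \sum_iX_i=X\Big\}.$$

An allocation attaining this infimum is called *optimal*. This is equivalent to Pareto optimality (Embrechts et al., 2018, Proposition 1).

Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$. Given a uniform $U$, random indices $I,J\in\{1,\dots,n\}$, numbers $0\le\tau(t)\le t\le\sigma(t)\le1$ and an index $j(t)$, define

$$Z(t)=\begin{cases}\mathbf e_I,&U<\tau(t),\\ \mathbf e_{j(t)},&\tau(t)\le U<t,\\ 0,&t\le U\le\sigma(t),\\ \mathbf e_{j(t)}-\mathbf e_J,&U>\sigma(t).\end{cases}\tag{4}$$

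This is an allocation of $1_{\{U<t\}}$ of the type described after (2).

**Theorem 2.** *Let $h_1,\dots,h_n\in\mathcal D$ and $X\in L^\infty$.*

*(i) If (C) fails, then $\square_{i=1}^n\rho_{h_i}(X)=-\infty$.*

*(ii) If (C) holds, then*

$$\mathop{\square}_{i=1}^n\rho_{h_i}(X)=\rho_H(X).\tag{5}$$

*(iii) If (C) holds and some uniform random variable is independent of $X$, then an optimal allocation is*

$$(X_1,\dots,X_n)=x_0\mathbf e_1+\int_{x_0}^{x_1}Z(S_X(x))\,dx,\qquad x_0=\operatorname{ess\,inf}X,\quad x_1=\operatorname{ess\,sup}X.\tag{6}$$

*Here $U=U_X$. The functions $\tau,\sigma,j$ and the conditional law of $(I,J)$ given $U$ depend only on $h_1,\dots,h_n$, and are constructed in Section 7.3.*

### 4.2 Explicit cases

For a group of agents, write

$$\ell=\sum_i\ell_i,\qquad r=\sum_ir_i,\qquad\varphi=\bigwedge_i\varphi_i.\tag{7}$$

These operations take the place of $(+,\vee)$ in (1). They reduce (2) to a one-dimensional problem, whatever the number of agents. The formula is shortest in the following case; the general version is (14).

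**Corollary 1.** *Let $h_1,\dots,h_n\in\mathcal D$ satisfy (C), and suppose that every $O_i$ is an interval. Then*

$$H(t)=\min_{\lambda\in[0,\infty]}\Big\{\varphi(\lambda)+\int_0^\lambda(t-\ell(\mu))^+d\mu-\int_\lambda^\infty\big(r(\mu)\wedge(1-t)\big)\,d\mu\Big\}.\tag{8}$$

*If $\lambda$ is the smallest minimizer, then in (4) one may take $\tau=t\wedge\ell(\lambda-)$, $\sigma=t\vee(1-r(\lambda+))$, and the first $j$ with $\varphi_j(\lambda)=\varphi(\lambda)$. Here $\ell(0-)=r(\infty+)=0$.*

In the next two examples, $\alpha=\sum_i\alpha_i$ and $\beta=\bigvee_i\beta_i$.

**Example 1 (RVaR).** Let $\alpha+\beta<1$. Condition (C) follows from $h_i(t)\ge\min\{(t-\alpha_i)^+/(1-\alpha),1\}$. We have $r=0$ and $\varphi(\lambda)=(1-\lambda\beta)^+$. Also, $\ell(\mu)=\alpha$ for $\mu<1/\beta$, and $\ell(\mu)\ge1$ afterwards. Formula (8) gives $H(t)=\min\{(t-\alpha)^+/\beta,1\}$, which is (1).

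**Example 2 (inter-RVaR differences).** Let $D_{\alpha,\beta}(X)=\mathrm{RVaR}_{\alpha,\beta}(X)+\mathrm{RVaR}_{\alpha,\beta}(-X)$. If all $\beta_i>0$ and $\alpha+\beta\le1/2$, then

$$\mathop{\square}_{i=1}^nD_{\alpha_i,\beta_i}=D_{\alpha,\beta}.$$

Indeed, for $0<\varepsilon\le\min_i\beta_i$, the distortion $h_i$ of $\mathbb E+\varepsilon D_{\alpha_i,\beta_i}$ is convex–concave–convex. It satisfies $h_i(t)\ge t$, so (C) holds. For $0\le x\le\varepsilon/\beta$, the braces in (8) equal

$$t+\varepsilon-x\beta+x(t-\alpha)^+\ \text{ at }\lambda=1+x,\qquad t+\varepsilon-x\beta+x(1-t-\alpha)^+\ \text{ at }\lambda=1-x,$$

and they are constant on either side of this range. Hence $\rho_H=\mathbb E+\varepsilon D_{\alpha,\beta}$. The corresponding formula for $\beta_i=0$ is due to Lauzier et al. (2023).

**Example 3 (gains and losses in one layer).** Let $h_1$ and $h_2$ have slopes $(0,2,0,2)$ and $(2,1,1,0)$ on the quarters of $[0,1]$. Condition (C) holds, and (8) shows that $H$ has slopes $(0,1,1,2)$. Thus $H(1/2)=1/4$, attained in (2) by $j=2$ and $s_1=z_1=1/4$. If either all $s_i$ or all $z_i$ are required to vanish, the minimum is $1/2$. Both sets of variables in (2) are therefore needed.

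The restriction to bounded risks can be removed under conditions at the endpoints.

**Proposition 1.** *Let $h_1,\dots,h_n\in\mathcal D$ all be Lipschitz near $1$, and let at least one be Lipschitz near $0$. Then Theorem 2(i) and (ii) hold with $L^1$ in place of $L^\infty$. If also (C) holds and $H(t_0)=1$ for some $t_0<1$, then every $X\in L^1$ that admits an independent uniform random variable has an optimal allocation.*

## 5 Maximality of the single-descent class

**Theorem 3.** *For a distortion function $h$, the following statements about inf-convolution on $L^\infty$ are equivalent.*

*(i) $h\in\mathcal D$.*

*(ii) For every concave distortion function $k$, the functional $\rho_h\square\rho_k$ is identically $-\infty$ or is a distortion risk measure.*

*(iii) For all $\theta\in[0,1)$ and $\beta\in(0,1]$, the functional $\rho_h\square\big(\theta\,\mathrm{ES}_0+(1-\theta)\mathrm{ES}_\beta\big)$ is identically $-\infty$ or is comonotonic additive.*

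Call a class of distortion risk measures *closed* if the inf-convolution of any two members is a member or is identically $-\infty$.

**Corollary 2.** *Under the assumptions of Theorem 1, $H\in\mathcal D$. The class $\{\rho_h:h\in\mathcal D\}$ is closed, and it contains every closed class that contains the coherent distortion risk measures.*

## 6 Summary and discussions

For single-descent agents, the least total capital for every bounded loss is determined by the least total capital for Bernoulli losses. Condition (C) has a direct meaning for a regulator. Capital can be reduced without limit exactly when it can be reduced by a lottery in which one agent pays all the others, or by one in which one agent is paid by all the others.

The results concern a common probability measure and allocations without sign constraints. Maximality is a statement about classes, so particular pairs outside $\mathcal D$ can still be solvable, as in Wang and Wei (2020). We do not claim that optimal allocations always exist for unbounded risks; Liu, Liu and Teng (2025) show that they need not.

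## 7 Proofs of main results

### 7.1 Preliminaries

The following lemma concerns a single distortion and is proved in Appendix A.

**Lemma 1.** *Let $h\in\mathcal D$ have a.e. derivative $w$, and put $b(\mu)=\mathrm{Leb}\{w>\mu\}$.*

*(a) There are $\kappa\ge0$ and $a\in[0,1)$ with $h(t)=\kappa1_{\{t>a\}}+\int_0^tw$. Hence $\varphi(\lambda)=\kappa+\int_\lambda^\infty b$ for finite $\lambda$.*

*(b) The set $O$ is open. There is a function $p:O\to[0,1)$, non-increasing on each component, such that whenever $\mathrm{Leb}\{w=\mu\}=0$, the following hold up to null sets.*

- *If $\mu\in O$, then $\ell(\mu)\le p(\mu)\le1-r(\mu)$ and $\{w>\mu\}=(\ell(\mu),p(\mu))\cup(1-r(\mu),1)$.*
- *If $\mu\notin O$, then $\ell(\mu)=1-r(\mu)$ and $\{w>\mu\}=(\ell(\mu),1)$.*

*(c) If $\kappa>0$, then $\ell\le a$, and all large $\mu$ satisfy $\mu\in O$ and $p(\mu)\ge a$.*

*(d) If $\mu\notin O$ and $c$ minimizes $g_\mu$, then $g_\mu$ is non-increasing on $[0,c]$ and non-decreasing on $[c,1]$.*

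For a random variable $Y$ with $q(u)=\mathrm{VaR}_u(Y)$, and for $m\in\mathbb R$ and $s,z\ge0$, put

$$T(Y,m;s,z)=\int_{s\wedge1}^1(q-m)^+du-\int_{(1-z)^+}^1(m-q)^+du .$$

By the Hardy–Littlewood rearrangement inequality,

$$T(Y,m;s,z)\le\mathbb E\big[(Y-m)^+1_{A^c}-(m-Y)^+1_B\big]\quad\text{if }\mathbb P(A)\le s,\ \mathbb P(B)\le z.\tag{9}$$

Equality holds for $A=\{U_Y<s\}$ and $B=\{U_Y>1-z\}$. By Lemma 1,

$$\rho_h(Y)=\kappa q(a)+\int_0^\infty\!\!\int_{\{w>\mu\}}q\,du\,d\mu,\qquad\int_{\{w>\mu\}}q\,du\le m\,b(\mu)+T(Y,m;\ell(\mu),r(\mu)).\tag{10}$$

The second relation holds for a.e. $\mu$ and all $m$. It is an equality if $\mu\notin O$, or if $\mu\in O$ and $m=q(p(\mu))$.

### 7.2 Consequences of condition (C)

In Sections 7.2–7.4, $h_1,\dots,h_n\in\mathcal D$ satisfy (C), and $\ell,r,\varphi$ are given by (7). Condition (C) implies $h_i(s)+h_k(1-s)\ge1$ for $i\ne k$. Taking $s$ small gives

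$$i\ne k,\quad\ell_i(\mu)>0,\quad r_k(\mu')>0\quad\Longrightarrow\quad\mu'\le\mu.\tag{11}$$

Consequently, for a.e. $\mu$, one of the following *three alternatives* holds:

- $\ell(\mu)=0$;
- $r(\mu)=0$;
- only one agent contributes to $\ell(\mu)$ and $r(\mu)$, and $\ell(\mu)+r(\mu)\le1$.

**At most one $O_i$ is disconnected.** Suppose that $\delta\notin O_i$ lies between two points of $O_i$. Then $g_{i,\delta}$ has both a rise and a fall. By Lemma 1(d), any minimizer $c$ satisfies

$$g_{i,\delta}(c)<\min\{0,1-\delta\},\qquad\ell_i(\delta)\ge c>0,\qquad r_i(\delta)\ge1-c>0.$$

If an agent $k\ne i$ also had such a level, (11) would force that level to equal $\delta$. But

$$g_{k,\delta}(1-c)\ge1-\delta-g_{i,\delta}(c)>\max\{0,1-\delta\}=\max\{g_{k,\delta}(0),g_{k,\delta}(1)\},$$

so $\delta\in O_k$, a contradiction. We label the agents so that $O_2,\dots,O_n$ are intervals.

**Cuts.** A *proper cut* is a pair $(c,\delta)$ as above for $i=1$. A *cut* is a limit of proper cuts in $[0,1]\times[0,\infty]$. There are no cuts if $O_1$ is an interval.

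Minimizers of $g_{1,\delta}$ increase with $\delta$ and satisfy $\delta(1-c)\le1$. Hence the cuts form a compact chain in the coordinatewise order, and $\delta=\infty$ implies $c=1$. By Lemma 1(d), (11) and passage to the limit, every cut satisfies

$$\begin{aligned}\mu<\delta&\ \Longrightarrow\ r_1(\mu)\ge1-c\ \text{ and }\ \ell(\mu)=\ell_1(\mu),\\ \mu>\delta&\ \Longrightarrow\ \ell_1(\mu)\ge c\ \text{ and }\ r(\mu)=r_1(\mu).\end{aligned}\tag{12}$$

Let $K$ consist of $0$, $\infty$ and the levels $\delta$ of all cuts. A *gap* is an interval $(d,d']$ such that $(d,d')$ is a component of the complement of $K$. Each gap meets $O_1$ in an interval, possibly empty.

**Measures on the levels.** Put $\varphi_*(\lambda)=\max_s\{1-h_1(s)-\lambda(1-s)\}$ and $\varphi_*(\infty)=0$. We have $\varphi_1\ge\varphi_*$ by the definition of positive variation. For $k\ne1$,

$$\varphi_k(\lambda)\ge g_{k,\lambda}(1-s)\ge1-h_1(s)-\lambda(1-s).$$

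Thus $\varphi_1\ge\varphi\ge\varphi_*$. All three agree on $K$, by Lemma 1(d) and continuity.

Let $\nu_i,\nu,\nu_*$ be the probability measures on $(0,\infty]$ that give $(\lambda,\infty]$ the masses $\varphi_i(\lambda),\varphi(\lambda),\varphi_*(\lambda)$. They are absolutely continuous on $(0,\infty)$. The measure $\nu_i$ has density $b_i$ and an atom $\kappa_i$ at $\infty$.

The convex function $\varphi_*$ tends to zero at infinity. So $\nu_*$ has no atom there, and its density is $1-c_*(\mu)$, where $c_*(\mu)$ is the minimizer of $g_{1,\mu}$, unique for a.e. $\mu$. Uniqueness gives $\ell_1\le c_*\le1-r_1$ a.e.

The measures $\nu_1,\nu,\nu_*$ coincide outside the gaps, since Lipschitz functions have equal derivatives a.e. on a set where they agree. On each gap they have equal masses and are stochastically ordered. Therefore

$$\int f\,d\nu_1\ge\int f\,d\nu\ge\int f\,d\nu_*\tag{13}$$

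for every bounded Borel $f$ that is non-decreasing on each gap.

**The cost of a layer.** Fix $t\in[0,1]$. Among the cuts and $(0,0)$, let $(c,d)$ be the largest pair with $c\le t$. Among the cuts and $(1,\infty)$, let $(c',d')$ be the smallest pair with $c'\ge t$ and $(c',d')\ge(c,d)$. Either $d=d'$, or $(d,d']$ is a gap. For $\lambda\in[d,d']$, define

$$\begin{aligned}G(t,\lambda)={}&1-\varphi(d)-d(1-t)+\varphi(\lambda)-\varphi(d')\\&+\int_d^\lambda(t-\ell)^+d\mu-\int_\lambda^{d'}\big(r\wedge(1-t)\big)\,d\mu,\\ G_*(t)={}&\min_{\lambda\in[d,d']}G(t,\lambda).\end{aligned}\tag{14}$$

If $d=\infty$, then $t=1$ and we read $d(1-t)=0$. The function $r$ is integrable because $r_i\le b_i$ a.e.

The function $G(t,\cdot)$ is continuous at finite points and lower semicontinuous at $\infty$, so it has a smallest minimizer $\lambda(t)$. The pairs $(c,d)$ and $(c',d')$ are monotone in $t$. It follows that $\lambda(\cdot)$ is Borel and that $G_*$ is bounded and Borel. If there are no cuts, $G_*$ is the right side of (8).

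### 7.3 Construction of the allocation

Let $U$ and $V$ be independent uniform random variables. By (12) and Lemma 1(d), the vectors $(\ell_1(\mu),\dots,\ell_n(\mu))$, together with the vectors $c\,\mathbf e_1$ for proper cuts, form a chain in $[0,1]^n$.

Add $0$ and $(1,\dots,1)$, take the closure, and interpolate linearly. This gives a non-decreasing Lipschitz path $\pi:[0,n]\to[0,1]^n$ through the chain, with $\sum_i\pi_i(u)=u$. Use $V$ to choose $I$ with $\mathbb P(I=i\mid U)=\pi_i'(U)$.

Construct $J$ in the same way from the vectors $(r_1(\mu),\dots,r_n(\mu))$ and $(1-c)\mathbf e_1$, using $1-U$ in place of $U$. Put

$$A_i(\mu)=\{I=i,\ U<\ell(\mu)\},\qquad B_i(\mu)=\{J=i,\ U>1-r(\mu)\},\qquad A_i(\infty)=\bigcup_{\mu<\infty}A_i(\mu).$$

Then $\mathbb P(A_i(\mu))\le\ell_i(\mu)$ and $\mathbb P(B_i(\mu))\le r_i(\mu)$. By the three alternatives, these two events are disjoint for a.e. $\mu$. For every cut $(c,\delta)$, almost surely,

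$$I=1\ \text{ on }\{U<c\},\qquad J=1\ \text{ on }\{U>c\}.\tag{15}$$

For given $t$, take $\lambda=\lambda(t)$ and let $j$ be the first index with $\varphi_j(\lambda)=\varphi(\lambda)$. Set

$$\tau=t\wedge\Big(c\vee\sup_{d<\mu<\lambda}\ell(\mu)\Big),\qquad\sigma=t\vee\Big(c'\wedge\inf_{\lambda<\mu<d'}(1-r(\mu))\Big),$$

with $\sup\emptyset=0$ and $\inf\emptyset=1$. This defines $Z(t)$ by (4). Note that $c\le\tau\le t\le\sigma\le c'$.

**Lemma 2.** *For every finite Borel measure $\eta$ on $[0,1]$, the vector $Y=\int Z(t)\,\eta(dt)$ satisfies $\sum_i\rho_{h_i}(Y_i)\le\int G_*\,d\eta$.*

*Proof.* Put $\psi_{i,\mu}(y)=y^+1_{A_i(\mu)^c}-y^-1_{B_i(\mu)}$. For a.e. $\mu$, this equals $0$, $y$ or $y^+$, depending on the outcome. It is therefore sublinear in $y$.

Let $m_i$ be a bounded Borel function on $(0,\infty]$ with $Y_i\le m_i(\infty)$ outside $A_i(\infty)$. If $\kappa_i>0$, then $\mathbb P(A_i(\infty))\le a_i$, so $\mathrm{VaR}_{a_i}(Y_i)\le m_i(\infty)$. Hence (9) and (10) give

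$$\rho_{h_i}(Y_i)\le\int m_i\,d\nu_i+\int_0^\infty\mathbb E\,\psi_{i,\mu}(Y_i-m_i(\mu))\,d\mu.\tag{16}$$

The right side is sublinear in $(Y_i,m_i)$, and the negative part of its last integrand is bounded by a multiple of $r_i(\mu)$. By Jensen's inequality and Fubini's theorem, it suffices to treat one layer. We need a uniformly bounded, measurable choice of $m=(m_1,\dots,m_n)$ that meets the condition at $\infty$ for $Z(t)$ and makes the right sides of (16) sum to at most $G_*(t)$.

Let $m(\mu)$ equal $\mathbf e_1$, $0$, $\mathbf e_j$ and $\mathbf e_j-\mathbf e_1$ on $(0,d]$, $(d,\lambda]$, $(\lambda,d']$ and $(d',\infty]$, respectively. Then

$$\sum_i\int m_i\,d\nu_i=1-\varphi(d)+\varphi(\lambda)-\varphi(d').$$

Write $y=Z(t)-m(\mu)$ and $\Psi=\sum_i\psi_{i,\mu}(y_i)$. There are four ranges of $\mu$.

(i) *$\mu<d$.* Here $(c,d)$ is a cut. On $\{U<c\}$, (15) gives $y=0$. The event $\{U>c\}$ lies in $B_1(\mu)$ by (12) and (15), and on it $y_k\ge0$ for $k\ne1$. So $\Psi\le\sum_iy_i=-1_{\{U\ge t\}}$, and $\mathbb E\Psi\le-(1-t)$.

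(ii) *$d<\mu<\lambda$.* Here $y=Z(t)$, $\tau\ge t\wedge\ell(\mu)$, and $\sigma\ge1-r(\mu)$ by (12). On $\{U<t\}$ we have $\Psi\le1_{\{U\ge\ell(\mu)\}}$. On $\{U>\sigma\}$ the outcome lies in $B_J(\mu)$, so $\Psi\le0$. Thus $\mathbb E\Psi\le(t-\ell(\mu))^+$.

(iii) *$\lambda<\mu<d'$.* Here $\tau\le\ell(\mu)$ by (12), and $\sigma\le t\vee(1-r(\mu))$. A coordinate $y_i$ can be positive only on $\{I=i,U<\tau\}\subset A_i(\mu)$, so $\Psi\le0$. On $\{U>\sigma\}$ we have $y=-\mathbf e_J$. Thus $\mathbb E\Psi\le-(r(\mu)\wedge(1-t))$.

(iv) *$\mu>d'$.* Here $(c',d')$ is a cut. On $\{U>c'\}$, (15) gives $y=0$. The event $\{U<c'\}$ lies in $A_1(\mu)$, and on it $y_k\le0$ for $k\ne1$. Thus $\Psi\le0$.

Integrating these bounds over $\mu$ gives a total of at most $G(t,\lambda)=G_*(t)$.

It remains to check that $Z_i(t)\le m_i(\infty)$ outside $A_i(\infty)$. If $\lambda<\infty$, this was shown in (iii) or (iv), for large $\mu$. If $d=\infty$, then $Z(t)=m(\infty)=\mathbf e_1$. If $d<\lambda=\infty$, finiteness of $G(t,\infty)$ forces $t\le\sup_\mu\ell(\mu)$. Then $\tau=t$ and $\sigma=1$, so $Z_i(t)$ vanishes outside $A_i(\infty)$. ∎

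Taking $\eta$ to be a point mass, and comparing (4) with (2), gives

$$H\le G_*,\qquad\text{and in particular}\qquad G_*(0)\ge0,\quad G_*(1)\ge1.\tag{17}$$

### 7.4 The lower bound

**Lemma 3.** *If $Y_1,\dots,Y_n\ge0$ are bounded and have sum $X$, then*

$$\sum_i\rho_{h_i}(Y_i)\ge\int_0^\infty G_*(S_X(x))\,dx.$$

*Proof.* **Thresholds.** Let $q_i(u)=\mathrm{VaR}_u(Y_i)$, and put $m_i=q_i\circ p_i$ on $O_i$. This function is non-decreasing on each component of $O_i$.

For $i\ge2$, extend $m_i$ by its limiting values to a non-decreasing function on $(0,\infty]$. Extend $m_1$ in the same way within each gap. Use the value zero wherever this leaves a function undefined. Write $m=\sum_im_i$.

Lemma 1(c) gives $\kappa_im_i(\infty)\le\kappa_iq_i(a_i)$. The equality case of (10) therefore yields

$$\rho_{h_i}(Y_i)\ge\int m_i\,d\nu_i+\int_0^\infty T(Y_i,m_i;\ell_i,r_i)\,d\mu.$$

Moreover, $\int m_i\,d\nu_i\ge\int m_i\,d\nu$. For $i\ge2$ this follows from $\varphi_i\ge\varphi$, and for $i=1$ from (13).

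**Aggregation at one level.** Fix $\mu$, and put

$$E_i=\{U_{Y_i}<\ell_i(\mu)\},\qquad E_i'=\{U_{Y_i}>1-r_i(\mu)\}.$$

For a.e. $\mu$, the three alternatives show that $E=\bigcup_iE_i$ and $E'=\bigcup_iE_i'$ are disjoint. With $y_i=Y_i-m_i(\mu)$ and $y=\sum_iy_i$,

$$\sum_i\big(y_i^+1_{E_i^c}-y_i^-1_{E_i'}\big)\ge y^+1_{E^c}-y^-1_{E'}.$$

Indeed, the left side is non-negative on $E$, is at least $y$ on $E'$, and equals $\sum_iy_i^+$ elsewhere. By (9),

$$\sum_iT(Y_i,m_i;\ell_i,r_i)\ge T(X,m;\ell,r)=\int_m^\infty(S_X-\ell)^+dx-\int_0^m\big(r\wedge(1-S_X)\big)\,dx.$$

**Passing to layers.** Put $\Lambda_x=\{\mu\in(0,\infty]:m(\mu)>x\}$. Since $m$ is bounded and $r$ is integrable, Fubini's theorem gives

$$\sum_i\rho_{h_i}(Y_i)\ge\int_0^\infty F(S_X(x),\Lambda_x)\,dx,$$

where

$$F(t,\Lambda)=\nu(\Lambda)+\int_{\Lambda^c}(t-\ell)^+d\mu-\int_\Lambda\big(r\wedge(1-t)\big)\,d\mu.$$

The indicator of $\Lambda_x$ is non-decreasing on each gap. We show that $F(t,\Lambda)\ge G_*(t)$ for every Borel set $\Lambda$ with this property. Split the levels at the numbers $d,d'$ associated with $t$.

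On $(0,d]$, (13) allows us to replace $\nu$ by $\nu_*$. There $\ell=\ell_1\le c_*$ a.e., so the integrand is at least $t-c_*$, both on $\Lambda$ and off it. This part contributes at least

$$\int_0^d(t-c_*)\,d\mu=1-\varphi(d)-d(1-t).$$

On $(d',\infty]$, we may again replace $\nu$ by $\nu_*$. There $r=r_1\le1-c_*$ a.e., so this part is non-negative.

Finally, $\Lambda\cap(d,d']$ is an upper subinterval with left endpoint $\lambda\in[d,d']$, where $\lambda=d'$ if it is empty. The middle part contributes at least

$$\varphi(\lambda)-\varphi(d')+\int_d^\lambda(t-\ell)^+d\mu-\int_\lambda^{d'}\big(r\wedge(1-t)\big)\,d\mu.$$

The three bounds add up to $G(t,\lambda)\ge G_*(t)$. ∎

### 7.5 Proofs of the theorems

*Proof of Theorem 1.* Take an allocation of an indicator that attains (2), and add $1$ to each component. Lemma 3 and (17) give

$$n+H(t)\ge nG_*(1)+G_*(t)\ge n+G_*(t).$$

Hence $H=G_*$. Lemma 3 now gives (3) for non-negative $X_i$, with $\rho_H$ read as a Choquet integral. The general case follows by adding constants, since $H(0)=0$ and $H(1)=1$.

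In particular, $H(\mathbb P(E))=\square_i\rho_{h_i}(1_E)$, so $H$ is non-decreasing. The objective in (2) is jointly lower semicontinuous, and the set of feasible $(t,s,z)$ is compact. Thus $H$ is lower semicontinuous, and hence left-continuous. ∎

*Proof of Theorem 2.* (i) Let $s_1,\dots,s_n$ violate (C), and take a partition with $\mathbb P(E_i)=s_i$. Put $W_i=1_{E_i}-1/n$ if the first inequality fails, and $W_i=1/n-1_{E_i}$ otherwise. Then $\sum_iW_i=0$ and $\sum_i\rho_{h_i}(W_i)<0$.

Choose $E_1$ so that $W_1$ is comonotonic with $X$. The cost of the allocation $(X+MW_1,MW_2,\dots,MW_n)$ tends to $-\infty$ as $M\to\infty$.

(iii) A uniform random variable independent of $X$ can be split into two independent ones. Use one to define $U_X$ on the atoms of $X$, and the other as $V$. The components of (6) sum to $X$.

Apply Lemma 2 to the image of Lebesgue measure on $(x_0,x_1)$ under $S_X$. The cost of (6) is at most

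$$x_0+\int_{x_0}^{x_1}H(S_X(x))\,dx=\rho_H(X).$$

By Theorem 1, the allocation is optimal and (5) holds for this $X$.

(ii) On an atomless space, every random variable with countably many values admits an independent uniform one. So (5) holds for simple $X$. Both sides are monotone and cash-invariant, hence $1$-Lipschitz in the supremum norm. This proves (5) on $L^\infty$. ∎

Corollary 1 is the identity $H=G_*$, together with the construction of Section 7.3, when there are no cuts.

*Proof of Theorem 3.* Concave distortions belong to $\mathcal D$, so (i) implies (ii) by Theorems 1 and 2. Clearly (ii) implies (iii).

Suppose that $h\notin\mathcal D$. Choosing suitable endpoints of the four intervals in Definition 1, we find $\lambda>0$ and $t_0<\dots<t_4$ such that $g=g_\lambda$ satisfies

$$g(t_0)<g(t_1)>g(t_2)<g(t_3)>g(t_4).$$

Let $v\le1$ be the positive variation of $g$, and put

$$y_1=g(t_0)\vee g(t_2),\qquad y_2=g(t_2)\vee g(t_4),\qquad\theta=v-\min\{g(t_1)-y_1,\ g(t_3)-y_2\}<v.$$

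Define $f_1(t)=h(t)\wedge(y_1+\lambda t)$ on $[t_0,t_2]$, and $f_1=h$ elsewhere. Define $f_2$ likewise, using $y_2$ and $[t_2,t_4]$. Both are distortion functions, and $f_1\vee f_2=h$.

The increments of $g\wedge y$ and $(g-y)^+$ have the same sign and add up to those of $g$. So truncating either peak reduces the positive variation by at least $v-\theta$. Thus each $f_i(t)-\lambda t$ has positive variation at most $\theta$. In particular, $(1-\lambda)^+\le\theta<1$.

Let $k(t)=\min\{\theta+\lambda t,1\}$ for $t>0$, and $k(0)=0$. Then

$$\rho_k=\theta\,\mathrm{ES}_0+(1-\theta)\mathrm{ES}_\beta,\qquad\beta=(1-\theta)/\lambda\in(0,1].$$

Write $R=\rho_h\square\rho_k$.

*First, $R$ is finite and agrees with $\rho_h$ on indicators.* Take $Y,W\in L^\infty$. Put $m=\mathrm{VaR}_\beta(W)$, read as $\operatorname{ess\,inf}W$ if $\beta=1$, and $W'=(W-m)^+$. The function

$$\Delta(u)=\mathrm{VaR}_u(Y+W')-\mathrm{VaR}_u(Y)$$

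takes values in $[0,\|W'\|_\infty]$ and has integral $\mathbb E[W']$. Hence, for $i=1,2$,

$$\rho_{f_i}(Y+W)-\rho_{f_i}(Y)\le m+\int\Delta\,df_i\le m+\lambda\mathbb E[W']+\theta\|W'\|_\infty=\rho_k(W).$$

Since $f_i\le h$, this gives $\rho_{f_1}\vee\rho_{f_2}\le R\le\rho_h$. Therefore $R$ is finite, and $R(1_E)=h(\mathbb P(E))$ for every event $E$.

*Second, $R$ is not comonotonic additive.* Since $v>\theta$, there are finitely many non-overlapping intervals $[u_l,u_l']$ with $\sum_l(g(u_l')-g(u_l))>\theta$. For a uniform $U$, put

$$X=\sum_l1_{\{U<u_l'\}},\qquad Y=\sum_l1_{\{U<u_l\}}.$$

Then $X-Y$ is the indicator of an event of probability $\sum_l(u_l'-u_l)$. It follows that

$$R(X)\le\sum_lh(u_l)+\theta+\lambda\sum_l(u_l'-u_l)<\sum_lh(u_l')=\sum_lR\big(1_{\{U<u_l'\}}\big).$$

These indicators are comonotonic, so (iii) fails. ∎

*Proof of Corollary 2.* For a concave distortion $k$,

$$\rho_H\square\rho_k=\rho_{h_1}\square\cdots\square\rho_{h_n}\square\rho_k.$$

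By Theorems 1 and 2 for $n+1$ agents, this is a distortion risk measure or is identically $-\infty$. Theorem 3 gives $H\in\mathcal D$. Every member of a closed class containing the coherent distortion risk measures satisfies Theorem 3(ii), so its distortion lies in $\mathcal D$. ∎

## Appendices

### A Proof of Lemma 1

(a) Suppose that the singular part of $dh$ has two support points in $[0,1)$. Every neighbourhood of either point contains a rise at every level. Fix one interval strictly between the points and one after them. Both are falls at all large levels, contradicting $h\in\mathcal D$. So the singular part is at most one atom.

(b) A rise and a fall remain so under small changes of level, so $O$ is open. For $\mu\in O$, let $p(\mu)$ be the infimum of the right endpoints of falls that are preceded by a rise. Left-continuity gives $p(\mu)<1$.

By definition, no rise precedes a fall within $[0,p(\mu))$. The same holds within $(p(\mu),1]$, because $h\in\mathcal D$.

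We omit the argument $\mu$. There is no rise within $[0,\ell]$, so $\ell\le p$. Since $g_\mu$ is non-decreasing on $(1-r,1]$, a fall extending beyond $1-r$ can be shortened to end arbitrarily close to $1-r$. Hence $p\le1-r$.

For $s>\ell$, the interval $[0,s]$ contains a rise, so $(\ell,p)$ contains no fall. For $s<1-r$, the interval $[s,1]$ contains a fall, so $(p,1-r)$ contains no rise. This determines the sign of $w-\mu$ on all four intervals.

If $\mu\notin O$, there is no fall within $(\ell,1]$, so $1-r\le\ell$. Strict inequality would give $w=\mu$ on an interval, which is excluded.

It remains to prove that $p$ is locally non-increasing. Take a range of levels on which a fixed rise $P$ precedes a fixed fall $Q$. Suppose that $\mu<\mu'$ lie in this range and $p(\mu)<p(\mu')$. At level $\mu$, some rise $P_1$ precedes a fall $Q_1$ ending before $p(\mu')$.

Subdivide $P$ and $Q_1$ at each other's endpoints. Some piece $P'$ of $P$ is a rise at level $\mu'$, and some piece $Q'$ of $Q_1$ is a fall at level $\mu$. Then $P'$ is a rise and $Q'$ is a fall at both levels. The pieces are therefore distinct, and one precedes the other.

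If $P'$ precedes $Q'$, we contradict the definition of $p(\mu')$. Otherwise $P_1,Q',P',Q$ contradict Definition 1 at level $\mu$.

(c) At every level, $[a,a+\varepsilon]$ is a rise for small $\varepsilon$. So $\ell\le a$. At large levels, this rise precedes the fall $[(1+a)/2,1]$. Thus $\mu\in O$, and $p(\mu)\ge a$ because no such pair lies in $(p(\mu),1]$.

(d) A rise $[s,t]\subset[0,c]$ would precede the fall $[t,c]$. A fall $[s,t]\subset[c,1]$ would be preceded by the rise $[c,s]$. Both contradict $\mu\notin O$. ∎

### B Proof of Proposition 1

Each $\rho_{h_i}$ maps $L^1$ into $(-\infty,\infty]$, and at least one is finite-valued. If (C) fails, the proof of Theorem 2(i) applies with such an agent taking $X$.

Assume (C). Since $H\le\min_ih_i$, the functional $\rho_H$ maps $L^1$ into $[-\infty,\infty)$. We use two consequences of monotone convergence. First, $\rho_h(Y\vee(-k))\downarrow\rho_h(Y)$ as $k\to\infty$. Second, by left-continuity, $\rho_h$ is continuous along increasing sequences that are bounded below.

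For an integrable allocation $(Y_i)$ of $X$, apply Theorem 1 to $(Y_i\vee(-k))\wedge M$. Letting $M\to\infty$ and using monotonicity gives $\rho_H(X)\le\sum_i\rho_{h_i}(Y_i\vee(-k))$. Letting $k\to\infty$ proves the lower bound.

For the upper bound, truncation from below, translation and uniform approximation allow us to assume that $X\ge0$ has countably many values. The Lipschitz condition near zero gives $C$ with $\ell(C)>0$. Fix $0<\varepsilon<\ell(C)$.

For $t\le\varepsilon$, replace $Z(t)$ by $\mathbf e_I1_{\{U<t\}}$, and take $m=0$ in the proof of Lemma 2. The bound for such a layer becomes

$$\int_0^\infty(t-\ell)^+d\mu\le Ct.$$

Integrate the layers over $x\in(0,M)$. For large $M$, the components increase with $M$, and they converge to an integrable allocation of $X$. Its cost is at most

$$\rho_H(X)+C\int_0^\infty S_X(x)1_{\{S_X(x)\le\varepsilon\}}\,dx.$$

Letting $\varepsilon\downarrow0$ proves (5) on $L^1$.

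Finally, suppose that $H(t_0)=1$ with $t_0<1$. Then every $h_i$ is constant near $1$. So $r=0$, there are no cuts, and $\sigma=1$. Every layer $Z(t)$ is therefore non-negative.

Put $x_*=\mathrm{VaR}_{t_0}(X)$. Lemma 2 and an increasing limit give an allocation of $X\vee x_*$ with cost at most $\rho_H(X\vee x_*)=\rho_H(X)$. Subtracting $(x_*-X)^+$ from one component gives an optimal allocation of $X$. ∎
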